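\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\gap}{\mathrm{gap}}

\title{A Quadratic Lower Bound on the Oracle Work\\ of Adversarial Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much data an algorithm for adversarial contextual bandits must pass to its optimization oracle, when contexts are i.i.d.\ from a known distribution and costs are chosen online. With $K$ actions, $T$ rounds and $N$ policies, the relaxation of Banihashem, Hajiaghayi, Shin and Springer (NeurIPS 2023) has regret $O(R)$, where $R=T^{2/3}(K\log N)^{1/3}$, and its queries have $O(R)$ nonzero entries. We prove that for large classes, every oracle-efficient algorithm with this regret must make $\Omega(R/\log N)$ queries with $\Omega(R)$ nonzero entries each. For stochastic costs, one such query is enough. More generally, regret $\eps T\ge R$ requires total query size $\Omega(K^2\log N/\eps^4)$, and we give an algorithm that matches this bound up to factors polylogarithmic in $N$ and $T$. Against an adversary who sees the learner's state, near-optimal regret requires total query size $\widetilde\Omega(T^2)$, even with full feedback.
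\end{abstract}

\section{Introduction}

In the \emph{contextual bandits problem}, a learner repeatedly sees a context, picks one of $K$ actions, and pays the cost of that action. Its \emph{regret} compares its total cost over $T$ rounds with that of the best of $N$ policies. The \textsc{Exp4} algorithm~\cite{exp4} has regret $O(\sqrt{KT\log N})$, but it keeps a weight for every policy, and useful classes are far too large for this.

\emph{Oracle-efficient} algorithms reach the class only through an empirical risk minimization (ERM) oracle. For stochastic costs, Langford and Zhang~\cite{lz} obtained in this way regret $O(R)$, where throughout the paper
\[
R:=T^{2/3}(K\log N)^{1/3}.
\]
Later algorithms attained the optimal rate~\cite{dudik,monster}.

For adversarial costs and i.i.d.\ contexts, the BISTRO algorithm of Rakhlin and Sridharan~\cite{bistro} has regret $O(T^{3/4}K^{1/2}\log^{1/4}N)$. Syrgkanis et al.~\cite{slks} improved this to $O((TK)^{2/3}\log^{1/3}N)$. Banihashem et al.~\cite{bhss} then reached $O(R)$ by hallucinating cost vectors with a single nonzero entry. More recently, Buzaglo and Hazan~\cite{buzaglo} obtained near-optimal regret for two actions and full feedback. Banihashem and Hajiaghayi~\cite{bh26} did so for bandit feedback, when the cost functions are fixed in advance.

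An oracle must at least read its input, and the one-hot relaxation of~\cite{bhss} makes this input sparse. Each of its queries has $O(R)$ nonzero entries in expectation. This is also the size of the single query with which an explore-then-commit learner attains regret $O(R)$ for stochastic costs. The relaxation, however, makes $(K+1)T$ queries. We ask whether all or most of them could be made sparser still, so that the adversarial problem would match the stochastic one in computation as well as in regret.

\subsection{Our contribution and techniques}

We show that this is impossible, and we determine the price of adversarial costs up to logarithmic factors. The \emph{work} of an algorithm is the expected total number of nonzero entries in its queries. The following statement summarizes Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{theorem}[Informal]
Consider the setting of~\cite{bhss} with $N\ge T^{C}$, for an absolute constant $C$, and let $R/T\le\eps\le 1/512$. Every oracle-efficient algorithm with regret $\eps T$ makes $\Omega(K/\eps^2)$ queries that have $\Omega(K\log N/\eps^2)$ nonzero entries each. Conversely, Algorithm~\ref{alg} has regret $O(\eps T)$ and work $\widetilde O(K^2/\eps^4)$.
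\end{theorem}

So the queries of~\cite{bhss} are as sparse as possible up to a constant factor. Up to logarithms, the optimal work is the \emph{square} of the work $O(K\log N/\eps^2)$ that suffices for stochastic costs. To our knowledge, no lower bound on oracle input that is superlinear in $T$ was known for i.i.d.\ contexts. Ours allows the learner full feedback, improper predictions, unlimited computation, and an oracle that returns the minimizing policy.

In~\cite{bhss} the adversary knows the distribution $q_t$ of the learner's action. We also treat a weaker and a stronger adversary. Ignoring logarithms, we obtain the following lower bounds on work.

\begin{center}
\begin{tabular}{lcc}
\toprule
The adversary sees & Regret $O(R)$ & Regret $\widetilde O(\sqrt{KT})$\\
\midrule
past actions & $T^{7/6}K^{5/6}$ & $T^{3/2}K^{1/2}$\\
the distribution $q_t$ & $T^{4/3}K^{2/3}$ (tight) & $T^{7/4}K^{1/4}$\\
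the learner's state & $T^{4/3}K^{2/3}$ (tight) & $T^2$ (tight for full feedback)\\
\bottomrule
\end{tabular}
\end{center}

Even against the weakest of these adversaries, an algorithm with work $O(T)$ cannot improve on the original BISTRO bound in any of its three parameters (Corollary~\ref{cor}). For $K=T^\alpha$, the relaxation of~\cite{bhss} extended sublinear regret from $\alpha<1/2$ to $\alpha<1$. Our result shows that going past $\alpha=1/2$ requires superlinear work.

For the lower bound, we hide about $K/\eps^2$ random policies among $N$ random decoys. In each round the hidden policies vote, and popular actions become slightly cheaper. The adversary withdraws the vote of any policy that the learner is caught following, which forces the learner to obtain a constant fraction of them from the oracle. On a sparse query, however, a hidden policy looks like a decoy.

The main difficulty is to show that a large query is needed afresh for each hidden policy. The adversary's reactions leak information, and an adversary who reacts to $q_t$ even leaks information about queries that the learner never made. We prove a direct product bound that survives a union bound over all possible reactions.

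For the upper bound, we track the mean of a perturbed leader at all dyadic time scales. Extrapolating away from the stale means adds negative Bregman terms to the regret. We then estimate each change of the mean with a variance proportional to its Bregman term, so that these terms pay for the sampling error.

\subsection{Related work}

\textbf{Lower bounds with oracles.}
Hazan and Koren~\cite{hk} proved lower bounds on running time, including the time to write queries, for fully adversarial problems. These were adapted to smoothed contexts in~\cite{block,hhsy}, where the hardness comes from the smoothness parameter. Other work bounds the number of calls, for online classification~\cite{ahr,wu} and for projection-free learning~\cite{sinha,weibel}. Counting calls alone cannot give our superlinear bounds: Algorithm~\ref{alg} attains regret $O(R)$ with only $\widetilde O(R)$ calls.

\textbf{Adaptive adversaries.}
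Spoiling the experts that a learner has used is a known idea in lower bounds on memory~\cite{pr} and on the number of distinct experts played~\cite{few}. Our scores and removal rule follow the pattern of interactive fingerprinting codes~\cite{tardos,hu,su}. Majorities of random hypotheses are a standard hard instance in boosting~\cite{freund}. One step of our proof is a sample compression argument~\cite{lw}.

\textbf{Perturbed leaders.}
Our algorithm builds on follow-the-perturbed-leader~\cite{kv} and its analysis by Bregman divergences~\cite{alst}. Its one-step stability bound adapts arguments from~\cite{bistro,bhss,buzaglo}. We also use multilevel Monte Carlo~\cite{giles}, a reduction from constrained to unconstrained play in the spirit of~\cite{co}, and Radzik's analysis of the discrete Newton method~\cite{radzik}. The Laplacian form of the Hessian in Appendix~\ref{app:diff} is familiar from semi-discrete optimal transport~\cite{kmt}. What we add is a way to sample it with an ERM oracle.

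\section{Preliminaries}

\subsection{Notation and problem setup}

We write $[K]=\{1,\dots,K\}$, $e_a$ for a standard basis vector, and $\one$ for the all-ones vector. Logarithms are natural, and $\widetilde O,\widetilde\Omega$ hide powers of $\log(NT)$. We assume $K\ge2$ and $N\ge3$.

The class $\Pi$ consists of at most $N$ policies $\pi:\X\to[K]$. The learner knows $K,T,N$ and can sample from the context distribution $\D$. In round $t$, a context $x_t\sim\D$ is drawn and the adversary chooses $c_t\in[0,1]^K$. Using $x_t$ and fresh coins, the learner then runs a computation that may query the oracle and ends with an action $\hat y_t$. It observes $c_t(\hat y_t)$ under \emph{bandit feedback} and $c_t$ under \emph{full feedback}.

The learner's \emph{state} is everything it has seen or drawn in earlier rounds. We let $q_t$ be the law of $\hat y_t$ over the fresh coins, given the state, $x_t$ and $\Pi$. The regret is
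\[
\Reg:=\sum_{t=1}^T\ip{q_t}{c_t}-\min_{\pi\in\Pi}\sum_{t=1}^Tc_t(\pi(x_t)).
\]

The adversary may randomize, and it knows $\Pi$, the algorithm and $x_1,\dots,x_t$. An \emph{action adversary} also sees $\hat y_1,\dots,\hat y_{t-1}$. A \emph{distribution adversary} sees $q_1,\dots,q_t$ as well; this is the adversary of~\cite{bhss}. A \emph{state adversary} sees the learner's state, from which it can compute all of the above. No adversary sees the coins of the current round.

\subsection{Oracle work}

\begin{definition}
A \emph{query} is a finitely supported map $Q:\X\times[K]\to\mathbb R$. Its \emph{size} $|Q|$ is its number of nonzero entries, or $1$ if $Q=0$. The oracle returns a policy minimizing $\sum_xQ(x,\pi(x))$, with ties broken by a fixed order on $\Pi$. The \emph{work} of a learner is the expected total size of its queries, in the worst case over ordered classes and adversaries of the type under consideration.
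\end{definition}

The learner has no other access to $\Pi$. It may store a returned policy and evaluate it anywhere for free. Our lower bounds therefore also apply to the value-of-ERM oracle of~\cite{bhss}.

\section{Hard Instance and Contextual Bandits Algorithm}

\subsection{The hard instance}\label{sec:instance}

Fix $\sqrt{K/T}\le\eps\le1/512$ and a type of adversary. Put $\theta=64\eps\le1/8$ and
\[
\kappa=\begin{cases}\sqrt{T/K}&\text{(action)},\\ \max\{1,\sqrt{\theta T/K}\}&\text{(distribution)},\\ 1&\text{(state)},\end{cases}
\qquad
m=\Big\lfloor\min\Big\{\frac{K}{128\theta^2},\frac T\kappa\Big\}\Big\rfloor .
\]
Then $\kappa\ge1$ and $1\le m\le T$.

\textbf{Policy class.}
Let $\D$ be uniform on a finite set $\X$. The class consists of the $K$ constant policies and $N-K$ independent uniformly random maps $\X\to[K]$. The first $m$ random maps $\pi_1,\dots,\pi_m$ are \emph{hidden}, and the others are \emph{decoys}. Ties are broken by independent uniform priorities in $[0,1]$.

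Probabilities below include the choice of this instance. We write $o(1)$ for a quantity that tends to zero as $|\X|\to\infty$ with the other parameters fixed, uniformly over learners.

\textbf{Costs.}
All hidden policies start out \emph{active}. In round $t$ the adversary draws uniform \emph{dummy votes} $Y'_t\in[K]^m$. It sets $Y_{t,j}=\pi_j(x_t)$ if $j$ is active, and $Y_{t,j}=Y'_{t,j}$ otherwise. Let $\phi(z)$ be $\theta(z-m/K)$ clipped to $[-\frac14,\frac14]$, and define $g(Y)\in\mathbb R^K$ by
\[
g(Y)_a=\phi\big(|\{j:Y_j=a\}|\big).
\]
The adversary draws independent bits $\beta_t(a)$ with means $\frac12-g(Y_t)_a$ and plays
\[
c_t=\tfrac12\big(\beta_t+\lambda e_{y'_t}\big).
\]
Here $\lambda=0$ for the action and state adversaries. The distribution adversary takes $\lambda=1$ and draws $y'_t\sim q_t$.

In the analysis we generate $y'_t$ by a \emph{shadow run} of the learner's round $t$, from the same state and with independent coins. Shadow runs occur only when $\lambda=1$. A hidden policy is \emph{found} once a real or shadow query has returned it.

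\textbf{Removal rule.}
Let $v_t=q_t-\one/K$ for the distribution adversary, and $v_t=e_{\hat y_t}-\one/K$ otherwise. Let $Y_t^{(j)}$ be $Y_t$ with its first $j$ coordinates replaced by the dummy votes. Define
\[
\delta_{t,j}=\frac{g(Y_t^{(j-1)})-g(Y_t^{(j)})}{\theta},\qquad
Z_{t,j}=\sum_{s\le t}\ip{v_s}{\delta_{s,j}} .
\]
The \emph{score} $Z_{t,j}$ measures how much the learner has gained from the votes of $\pi_j$. The action and distribution adversaries permanently remove $j$ from the active set after the first round with $|Z_{t,j}|\ge8\kappa$. The state adversary removes $j$ after the round in which $\pi_j$ is found.

The vector $\delta_{t,j}$ has entries in $[-1,1]$, is supported on $\{Y_{t,j},Y'_{t,j}\}$, and changes sign when these two votes are swapped. It is zero once $j$ is removed.

\subsection{The algorithm}

Given $\eps\le1/2$, let $n=\lceil\log N/\eps^2\rceil$ and $\gamma=Kn/T$. Let $M=2^J$ be the power of two in $[4Kn,8Kn)$, and put
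\[
\Lambda=12\log(NM),\qquad A=\big\lceil J^3\Lambda^{3/2}/\sqrt{\log N}\big\rceil .
\]
We identify a policy with the table $(x,a)\mapsto\ind{\pi(x)=a}$. For any table $w$, we write $\|w\|^2=\E_{x\sim\D}\sum_aw(x,a)^2$.

\textbf{One-hot examples.}
The $i$th exploration round produces a context $z_i$, a uniform action $a_i$ and a number $b_i\in[0,1]$. We write $\ell_i(w)=b_iw(z_i,a_i)$ and $L_i=\ell_1+\dots+\ell_i$.

\textbf{Perturbed leader.}
Draw $k$ uniformly from $\{n,\dots,2n-1\}$, contexts $S=(s_1,\dots,s_k)$ from $\D$, and a standard Gaussian matrix $\xi\in\mathbb R^{k\times K}$. Let $\xi(\pi)=\sum_{j\le k}\xi_{j,\pi(s_j)}$. The \emph{leader} $u$ for $L$ maximizes $\xi(\pi)-L(\pi)$. Its \emph{representative} $\bar u$ is the first policy in the oracle's order that agrees with $u$ on $S$. Each is found with one query of size at most $2M$. Define
\begin{gather*}
\Phi(L)=\E\max_\pi\big(\xi(\pi)-L(\pi)\big),\qquad P(L)=\E u,\qquad\bar P(L)=\E\bar u,\\
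B(L,L')=\Phi(L')-\Phi(L)+(L'-L)\big(P(L)\big)\ \ge\ 0 .
\end{gather*}

\textbf{Estimating changes.}
The next lemma is proved in Appendix~\ref{app:diff}.

\begin{lemma}\label{lem:diff}
Let $L=L_i$ and $L'=L_{i'}$ with $i<i'\le M$. With $O(\Lambda)$ queries in expectation, each of size at most $2M$, one can draw a random multiple $X$ of a difference of two policies such that
\[
\E X=\bar P(L')-\bar P(L),\qquad
\E\|X\|^2\le\frac{C_1J\Lambda^{3/2}}{\sqrt n}\Big(B(L,L')+\frac1M\Big),
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{algorithm}[ht]
\DontPrintSemicolon
Let $W_J$ be the average of $M$ independent copies of $\bar u$ for $L=0$\;
Set $W_0=\dots=W_{J-1}=0$ and $i=1$\;
\For{$t=1,\dots,T$}{
Observe $x_t$, and let $w_i=W_J+\sum_{l<J}\big(2-\frac{l+1}J\big)W_l$\;
Toss a fresh coin with probability $\gamma$ of heads\;
\eIf{tails}{
Play $a$ with probability proportional to $\max\{w_i(x_t,a),0\}$\;
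}{
Play a uniform action $a_i$, and set $z_i=x_t$ and $b_i=c_t(a_i)\ind{w_i(x_t,a_i)>0}$\;
If $i=M$, stop and play arbitrarily in the remaining rounds\;
Let $2^l$ be the largest power of two dividing $i$\;
Let $W_l$ be the average of $A2^l$ independent copies of $X$ for $(L_{i-2^l},L_i)$\;
Set $W_0=\dots=W_{l-1}=0$ and increase $i$ by one\;
}}
\caption{Extrapolated perturbed leader}\label{alg}
\end{algorithm}

\section{Analysis}

The lower bound rests on two facts about the instance of Section~\ref{sec:instance}. In both, the learner has full feedback, $\X$ is sufficiently large, and $N\ge T^C$ for a sufficiently large absolute constant $C$. Let $f_j$ be the probability that $\pi_j$ is found, and let $f=\frac1m\sum_jf_j$.

The first fact is that a learner with low regret finds many hidden policies.

\begin{theorem}\label{thm:trace}
If $\E\Reg\le\eps T$, then $f\ge1/200$.
\end{theorem}

The second is that few of them can be found with sparse queries. Call a query \emph{large} if its size exceeds $K\log N/(5120\,\theta^2)$, and \emph{small} otherwise.

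\begin{theorem}\label{thm:hide}
If the learner makes at most $N^{1/40}$ queries in expectation, then
\[
mf\le 2\,\E[\text{number of large queries of the learner}]+m/400 .
\]
This holds for every removal rule.
\end{theorem}

Together they give our main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $\sqrt{K/T}\le\eps\le1/512$ and $N\ge T^C$, and let $\D$ be uniform on a sufficiently large finite set. Put
\[
m^*=\begin{cases}\min\{K/\eps^2,\sqrt{KT}\}&\text{for action adversaries},\\
\min\{K/\eps^2,\sqrt{KT/\eps}\}&\text{for distribution adversaries},\\
K/\eps^2&\text{for state adversaries}.\end{cases}
\]
Suppose that a learner with full feedback has expected regret at most $\eps T$ on every class of at most $N$ policies, against every adversary of the given type. Then its work is at least
\[
c\,m^*\,\frac{K\log N}{\eps^2}.
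\]
Moreover, suppose that its expected number of queries is always at most $N^{1/40}$. Then on some instance it makes, in expectation, at least $cm^*$ queries of size at least $cK\log N/\eps^2$.
\end{theorem}

For distribution adversaries, $m^*=K/\eps^2$ whenever $\eps\ge(K/T)^{1/3}$. This covers every $\eps\ge R/T$.

\begin{corollary}\label{cor}
Let $N\ge T^C$ and let $T/K$ be sufficiently large. A learner with work $O(T)$ has expected regret $\Omega(\min\{T,\,T^{3/4}K^{1/2}\log^{1/4}N\})$ on some instance with an action adversary.
\end{corollary}

Theorem~\ref{thm:lower} and Corollary~\ref{cor} are derived in Appendix~\ref{app:lower}. The matching upper bound holds against the strongest adversary and is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $R/T\le\eps\le1/2$. With bandit feedback, Algorithm~\ref{alg} has expected regret $O(\eps T)$ against every state adversary. It makes $O(K\eps^{-2}\log^3(NT)\log^4T)$ queries in expectation, each of size $O(K\log N/\eps^2)$. With full feedback, the same guarantees are attainable for all $\sqrt{2K\log N/T}\le\eps\le1/2$.
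\end{theorem}

\subsection{Proof of Theorem~\ref{thm:trace}}

Fix $j\in[m]$, and let $I_t$ indicate that $\pi_j$ is not found before round $t$. Let $v_t^j$ and $y_t'^{\,j}$ be the values that $v_t$ and $y'_t$ would take if round $t$ were run from the same state and with the same coins, but with $\pi_j$ withheld from the oracle. A run that does not halt is deemed to play action $1$. Withholding $\pi_j$ changes a run only if that run would have returned $\pi_j$. For either definition of $v_t$, this gives
\begin{equation}\label{eq:withhold}
\sum_t\E\big[I_t\|v_t-v_t^j\|_1\big]\le2f_j .
\end{equation}

The \emph{record} of round $s$ consists of $Y_s,Y'_s,\beta_s,y'_s,\pi_j(x_s)$ and the active and found sets at its end. Let $\G_t$ be generated by:
\begin{itemize}
\item the records of the rounds before $t$;
\item all policies other than $\pi_j$, and all priorities;
\item the contexts and the real and shadow coins of rounds $1,\dots,t$;
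\item the dummy votes $Y'_{t,i}$ for $i\ne j$.
\end{itemize}
On the event $I_t=1$ the learner's state can be recomputed from $\G_t$. So $v_t^j$ and $y_t'^{\,j}$ are $\G_t$-measurable on that event.

\begin{lemma}\label{lem:fresh}
The following laws are within $o(1)$ of uniform in expected total variation:
\begin{enumerate}
\item[(a)] the law of $Y_t$, given $\Pi$ and everything before round $t$;
\item[(b)] the law of $(\pi_j(x_t),Y'_{t,j})$, given $\G_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\Pi$ and the past, $(\pi_i(x_t))_{i\le m}$ follows the empirical law of $|\X|$ independent uniform points of $[K]^m$. This gives (a).

For (b), the records take at most $b$ values, where $b$ depends only on $K,T,m$. Let $\Gamma$ collect all generators of $\G_t$ except $x_t$. Apart from the records, they are independent of $\pi_j$. Hence the mutual information between $\pi_j$ and $\Gamma$ is at most $\log b$. The values $\pi_j(x)$ are independent, so their individual mutual informations with $\Gamma$ sum to at most $\log b$. Since $x_t$ is uniform and independent of $(\pi_j,\Gamma)$, Pinsker's inequality bounds the expected distance by $\sqrt{\log b/|\X|}$. Finally, $Y'_{t,j}$ is an independent uniform draw.
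\end{proof}

\textbf{Decomposing the regret.}
Let $G(\pi)=\sum_t(\ip{\one/K}{c_t}-c_t(\pi(x_t)))$ and $V=\E\sum_t\|v_t\|_2^2$. Then
\[
\Reg=\sum_t\ip{q_t-\one/K}{c_t}+\max_\pi G(\pi).
\]
The dummy votes are independent of $v_t$, and $\E g(Y'_t)$ is a multiple of $\one$. Hence $\E\ip{v_t}{g(Y'_t)}=0$. Also $g(Y_t)-g(Y'_t)=\theta\sum_i\delta_{t,i}$ and $\ip{q_t-\one/K}{q_t}=\|q_t-\one/K\|_2^2$. It follows that
\begin{equation}\label{eq:decomp}
2\,\E\Reg=\lambda V-\theta\sum_{i=1}^m\E Z_{T,i}+2\,\E\max_\pi G(\pi).
\end{equation}

\textbf{The learner gains only from policies that it finds.}
Let $\widehat Z_t=\sum_{s\le t}I_s\ip{v_s}{\delta_{s,j}}$. This is the score of $j$, frozen at the end of the round in which $\pi_j$ is found.

Consider instead the terms $I_t\ip{v_t^j}{\delta_{t,j}}$, which are $\G_{t+1}$-measurable. By Lemma~\ref{lem:fresh}(b) and the antisymmetry of $\delta_{t,j}$, their means given $\G_t$ are $o(1)$ in $L^1$. Subtracting these means and using~\eqref{eq:withhold}, we find a martingale $\widetilde Z_t$ that starts at zero and satisfies
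\begin{equation}\label{eq:mart}
\E\max_t|\widehat Z_t-\widetilde Z_t|\le2f_j+o(1).
\end{equation}
In particular, $\E\widehat Z_T\le2f_j+o(1)$.

For the state adversary, $Z_{T,j}=\widehat Z_T$. For the other two, a score moves by at most $2$ per round, so $|Z_{t,j}|\le8\kappa+2$ at all times. Moreover $Z_{T,j}=\widehat Z_T$ unless $\pi_j$ is found. In every case,
\begin{equation}\label{eq:gain}
\E Z_{T,j}\le(16\kappa+6)f_j+o(1)\le22\kappa f_j+o(1).
\end{equation}

\textbf{Policies that are not found are rarely removed.}
Let $E_j$ be the event that $\pi_j$ is neither found nor removed. Put $\nu=0$ for the state adversary and $\nu=V/(4K\kappa^2)$ otherwise. We claim that
\begin{equation}\label{eq:survive}
\Pr(E_j)\ge1-2f_j-\nu-o(1).
\end{equation}
This is immediate for the state adversary. For the others, we use
\[
\ip{v_t^j}{\delta_{t,j}}^2\le2v_t^j(\pi_j(x_t))^2+2v_t^j(Y'_{t,j})^2,
\qquad
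\|v_t^j\|_2^2\le\|v_t\|_2^2+2\|v_t-v_t^j\|_1 .
\]
With Lemma~\ref{lem:fresh}(b) and~\eqref{eq:withhold}, these give $\E\widetilde Z_T^2\le4(V+4f_j)/K+o(1)$.

If $\pi_j$ is removed but never found, then $\max_t|\widehat Z_t|\ge8\kappa$. So one of $\max_t|\widetilde Z_t|$ and $\max_t|\widehat Z_t-\widetilde Z_t|$ is at least $4\kappa$. By Doob's inequality, Markov's inequality and~\eqref{eq:mart}, this has probability at most
\[
\frac{V+4f_j}{4K\kappa^2}+\frac{f_j}{2\kappa}+o(1)\le\nu+f_j+o(1).
\]
This proves~\eqref{eq:survive}.

\textbf{A surviving policy is a good comparator.}
Suppose that $Y_t$ is uniform, and let $z\sim\mathrm{Bin}(m-1,1/K)$. Then the mean of $\ip{\one/K}{\beta_t}-\beta_t(Y_{t,j})$ is
\[
\alpha=(1-1/K)\,\E[\phi(z+1)-\phi(z)].
\]
By Chebyshev's inequality, $|z-\E z|\le1/(8\theta)$ with probability at least $1-64\theta^2m/K\ge1/2$. In that case neither $z$ nor $z+1$ is clipped. Since $\phi$ is nondecreasing, $\alpha\ge\theta/4$.

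On the event $E_j$ we have
\begin{align*}
2G(\pi_j)=\alpha T&+\sum_t\ind{j\text{ is active in round }t}\big(\ip{\one/K}{\beta_t}-\beta_t(Y_{t,j})-\alpha\big)\\
&-\lambda\sum_tI_t\big(\ind{\pi_j(x_t)=y_t'^{\,j}}-1/K\big).
\end{align*}
By parts (a) and (b) of Lemma~\ref{lem:fresh} respectively, each sum is within $o(1)$ in $L^1$ of a martingale whose increments have variance at most $1$. The constant policies ensure that $\max_\pi G(\pi)\ge0$ always. Therefore
\begin{equation}\label{eq:comp}
2\,\E\max_\pi G(\pi)\ge\frac{\theta T}4\Pr(E_j)-2\sqrt T-o(1).
\end{equation}

\textbf{Combining the bounds.}
For the action adversary, $V\le T$, so $\nu\le1/4$. For the distribution adversary, $\theta T\nu/4\le V$. In all three cases $\lambda V-\theta T\nu/4\ge-\theta T/16$.

Now average~\eqref{eq:survive} and~\eqref{eq:comp} over $j$, and insert them and~\eqref{eq:gain} into~\eqref{eq:decomp}. Since $\kappa m\le T$, we get
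\[
2\eps T\ge\theta T\Big(\frac3{16}-\frac{45}2f\Big)-2\sqrt T-o(1).
\]
As $\sqrt T\le\eps T=\theta T/64$, this gives $f\ge1/180-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:hide}}

List the real and shadow queries in order, with the shadow run first in each round, and let $H=N^{1/20}$. A hidden policy is \emph{cheap} if the first query that returns it is small and is among the first $H$ queries. We show that few hidden policies are cheap.

\textbf{Fixing the adversary's reactions.}
Generate the bits $\beta_t(a)$ by comparing their means with independent uniform thresholds. For a \emph{schedule} $\sigma\in[T]^m$, the \emph{$\sigma$-game} uses the same random sources as the real game, but keeps $j$ active exactly in rounds $1,\dots,\sigma_j$. On every outcome, the real game coincides with one of these $T^m$ games. In a $\sigma$-game the bits $\beta_t(a)$ do not depend on what the learner does, and the decoys affect only the oracle's answers.

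\textbf{The decoys guard every query.}
The \emph{rank} of a policy on a query $Q$ is the probability that a fresh random map with a fresh priority beats it on $Q$. For fixed $Q$, the ranks of the decoys are independent and uniform on $[0,1]$. Call $Q$ \emph{guarded} if some decoy has rank at most $N^{-1/2}$.

\begin{lemma}\label{lem:guard}
With probability at least $1-1/N$, the first $H$ queries of every $\sigma$-game are guarded.
\end{lemma}

\begin{proof}
Fix $\sigma$ and a set $U$ of at most $H$ decoys, and run the $\sigma$-game with all other decoys deleted. Its queries are independent of the deleted decoys, of which there are at least $N/2$. So each query fails to be guarded with probability at most $e^{-\sqrt N/2}$.

The first $H$ queries of the full $\sigma$-game coincide with those of such a run: take $U$ to be the set of decoys that they return. A union bound gives failure probability at most $T^mN^HHe^{-\sqrt N/2}$. This is at most $1/N$ because $m\le T\le N^{1/C}$.
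\end{proof}

\textbf{A small guarded query rarely returns a hidden policy.}

\begin{lemma}\label{lem:tilt}
Fix $\sigma$ and $j$. Condition on the bits $\beta_1,\dots,\beta_T$ of the $\sigma$-game and on all random sources other than $\pi_j$, its priority and the uniform thresholds. Suppose that $x_1,\dots,x_T$ are distinct. Then for every fixed small guarded query $Q$, the conditional probability that $\pi_j$ beats all decoys on $Q$ is at most $N^{-1/5}$.
\end{lemma}

\begin{proof}
Consider a round in which $j$ is active. Its vote for action $a$ changes only the law of $\beta_t(a)$. It changes the probability of each value of this bit by at most $\theta$, and these probabilities are at least $1/4$. As a function of $\pi_j(x_t)$, the likelihood of $\beta_t$ is therefore proportional to a function with values in $[1-4\theta,1+4\theta]$. It follows that the values $\pi_j(x)$ are conditionally independent, and that each takes each action with probability in $[1-16\theta,1+16\theta]/K$. The priority remains uniform and independent.

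Suppose that $Q$ has $k$ nonzero entries at a context $x$. Merge the other $K-k$ actions into one symbol, which does not affect the value of $\pi_j$ on $Q$. The $\chi^2$-divergence of the merged conditional law from the merged uniform law is at most
\[
(16\theta)^2\Big(\frac kK+\frac{\min\{k,K-k\}^2}{K(K-k)}\Big)\le\frac{512\,\theta^2k}K,
\]
where the second term is omitted if $k=K$. By independence, the likelihood ratio of all the merged values has second moment at most $\exp(512\,\theta^2|Q|/K)\le N^{1/10}$ under the uniform law.

Under the uniform law, $\pi_j$ beats all decoys with probability at most $N^{-1/2}$, since $Q$ is guarded. The Cauchy--Schwarz inequality now gives the bound $(N^{1/10}N^{-1/2})^{1/2}=N^{-1/5}$.
\end{proof}

\textbf{The direct product.}
Let $r=\lfloor m/800\rfloor+1$. Fix $\sigma$, distinct indices $j_1,\dots,j_r\in[m]$, and query numbers $i_1<\dots<i_r\le H$. Consider the event that the contexts are distinct and, for every $k$, the policy $\pi_{j_k}$ is first returned in the $\sigma$-game by query $i_k$, which is small and guarded. We claim that this event has probability at most $N^{-r/5}$.

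Modify the $\sigma$-game by withholding each $\pi_{j_k}$ from the oracle before query $i_k$. On the event in question, this changes nothing. In the modified game, let $\mathcal A_k$ be the event that query $i_k$ exists, that it is small and guarded, and that $\pi_{j_k}$ beats all decoys on it.

Because $\pi_{j_k}$ is withheld, the variables conditioned on in Lemma~\ref{lem:tilt}, for $j=j_k$, determine the first $i_k$ queries. They also determine $\mathcal A_1,\dots,\mathcal A_{k-1}$. So given distinct contexts and $\mathcal A_1\cap\dots\cap\mathcal A_{k-1}$, the event $\mathcal A_k$ has probability at most $N^{-1/5}$. The claim follows.

For $C\ge16000$, there are $T^m\le T^{800r}\le N^{r/20}$ schedules. There are at most $(mH)^r\le N^{r/10}$ choices of indices and query numbers. The contexts are distinct with probability $1-o(1)$. Together with Lemma~\ref{lem:guard}, this shows that in the real game
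\[
\Pr(\text{at least $r$ hidden policies are cheap})\le N^{-1/20}+N^{-1}+o(1).
\]

\textbf{Counting.}
A shadow run has the same conditional law as the real run. So shadow runs at most double the expected number of queries, and of large queries. By Markov's inequality, there are more than $H$ queries with probability at most $2N^{-1/40}$. Otherwise, every found policy is either cheap or first returned by a large query, and each query returns one policy. Hence
\[
mf\le2\,\E[\text{number of large queries of the learner}]+\frac m{800}+m\big(4N^{-1/40}+o(1)\big).
\]
The last term is at most $m/800$, which finishes the proof. \qed

\section{Conclusion}

We have determined, up to logarithmic factors, how much oracle work is needed for regret $\eps T$ at or above the rate of~\cite{bhss}. The answer is $\widetilde\Theta(K^2/\eps^4)$, and the queries of the one-hot relaxation have the optimal size up to a constant.

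Several questions remain. Our bounds on work differ by a factor $\log^3N\log^4T$. Our algorithm needs an oracle that returns a policy, and we do not charge it for evaluating stored policies. For regret below $R$, we match the lower bound only for full feedback and state adversaries. For action adversaries, we have shown tightness only when $\eps\ge(K/T)^{1/4}$. Finally, all our adversaries are adaptive, so the lower bounds do not cover cost functions that are fixed in advance, as in~\cite{bh26}.

\appendix

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}\label{app:lower}

Since $K/\eps^2\le T$, the definition of $m$ gives $m=\Omega(m^*)$ for each type of adversary. Suppose first that the learner always makes at most $N^{1/40}$ queries in expectation. By Theorems~\ref{thm:trace} and~\ref{thm:hide}, it makes at least $m/800$ large queries in expectation on the random instance. The same then holds for some fixed class and order. Large queries have size $\Omega(K\log N/\eps^2)$, so both claims of the theorem follow. Any other learner has work at least
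\[
N^{1/40}\ge T^2\log N\ge m^*K\log N/\eps^2 .
\]

For the corollary, take $\eps=\eta\min\{1,(K^2\log N/T)^{1/4}\}$ with a small constant $\eta$. Then $\eps\ge\sqrt{K/T}$ once $T/K$ is large. A learner with regret $\eps T$ has work at least
\[
c\min\Big\{\frac{K^2\log N}{\eps^4},\ \sqrt{KT}\,\frac{K\log N}{\eps^2}\Big\}\ge\frac{cT}{\eta^2}.
\]
For small enough $\eta$, this exceeds the given budget $O(T)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We have $\log N\le n\le2\log N/\eps^2$. So $\gamma\le2\eps\le1$ in the bandit case, and $\gamma\le1$ in the full feedback case. In the latter case the learner always plays according to the positive part of $w_i$, and only simulates exploration.

The algorithm draws $M$ copies of $\bar u$, and $AM/2$ copies of $X$ at most on each of $J$ levels. Since $M\le8T$, Lemma~\ref{lem:diff} gives the stated number and size of queries.

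It remains to bound the regret. We let the adversary see each $w_i$ as soon as it is computed. If there are fewer than $M$ explorations, we continue the sequence in the analysis with fresh pairs $(z_i,a_i)$ and $b_i=0$. Then, given everything up to the computation of $w_i$, the pair $(z_i,a_i)$ has law $\D\times\mathrm{Unif}[K]$. Put
\[
\mathrm{reg}=\sum_{i=1}^M\ell_i(w_i)-\min_\pi L_M(\pi).
\]

\textbf{Reduction to the examples.}
The algorithm stops early with probability at most $e^{-Kn}\le\eps$, by a Chernoff bound. In a round before it stops, let $w$ be the current table and let $\tilde c_t(a)=c_t(a)\ind{w(x_t,a)>0}$. Afterwards let $\tilde c_t=0$. In both cases $\tilde c_t\le c_t$. The entries of $w(x_t,\cdot)$ sum to one, so their positive parts sum to at least one. Hence, before the algorithm stops,
\[
\ip{q_t}{c_t}\le\gamma+\ip{w(x_t,\cdot)}{\tilde c_t},
\]
and the term $\gamma$ is absent under full feedback.

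Let $\hat c_t=(T/n)b_ie_{a_i}$ if round $t$ is the $i$th exploration, and $\hat c_t=0$ otherwise. This is a conditionally unbiased estimate of $\tilde c_t$. Its entries lie in $[0,T/n]$ and have conditional second moment at most $T/n$. For $\eta=\sqrt{n\log N}/T\le n/T$, the inequality $e^y\le1+y+y^2$ for $y\le1$ gives
\[
\E\max_\pi\sum_t(\hat c_t-\tilde c_t)(\pi(x_t))\le\frac{\log N}\eta+\frac{\eta T^2}n\le2\eps T .
\]
Altogether, $\E\Reg\le O(\eps T)+(T/n)\,\E\,\mathrm{reg}$. So it suffices to prove $\E\,\mathrm{reg}=O(\sqrt{n\log N})$.

\textbf{An ideal strategy.}
For $0\le l\le J$, split $[M]$ into consecutive blocks of length $2^l$. Let $P_i^l=P(L)$, where $L$ is the cumulative loss before the block containing $i$. Let $B_l$ be the sum of $B(L,L')$ over these blocks, where $L$ and $L'$ are the cumulative losses before and after the block. The definition of $B$ telescopes to
\[
\sum_i\ell_i(P_i^l)=\Phi(0)-\Phi(L_M)+B_l .
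\]
Moreover $\Phi(0)\le2\sqrt{n\log N}$ and $-\Phi(L_M)\le\min_\pi L_M(\pi)$. Define
\[
w_i^*=2P_i^0-\frac1J\sum_{l<J}P_i^l=P(0)+\sum_{l<J}\Big(2-\frac{l+1}J\Big)(P_i^l-P_i^{l+1}).
\]
The coefficients in the first expression sum to one, so
\begin{equation}\label{eq:ideal}
\sum_i\ell_i(w_i^*)-\min_\pi L_M(\pi)\le2\sqrt{n\log N}+2B_0-\frac1J\sum_{l<J}B_l .
\end{equation}

\textbf{One-step stability.}
Fix $L=L_{i-1}$ and the noise. Let $\Delta_z\in[0,\infty]$ be the margin by which the leader $u$ beats the best policy that disagrees with it at $z$. The integrand of $B(L,L+\ell_i)$ equals $\ind{u(z_i)=a_i}(b_i-\Delta_{z_i})_+$. Using $b_i\le1$ and averaging over $(z_i,a_i)$, we get
\[
\E B(L,L+\ell_i)\le\frac1K\,\E(1-\Delta_z)_+,\qquad z\sim\D .
\]
Now append $z$ to $S$ with a fresh Gaussian row, and let $\mathcal Z$ be standard normal. The expected maximum increases by at least
\[
\E(\sqrt2\,\mathcal Z-\Delta_z)_+\ge\Big(\frac1{\sqrt\pi}-\frac{\Delta_z}2\Big)_+\ge\frac12(1-\Delta_z)_+ .
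\]
Write $\Phi_k$ for $\Phi$ with exactly $k$ noise contexts. Averaged over $k$, the increase is $(\Phi_{2n}(L)-\Phi_n(L))/n\le\sqrt{2n\log N}/n$. Since $M\le8Kn$, we conclude that
\begin{equation}\label{eq:b0}
\E B_0\le16\sqrt{2n\log N}.
\end{equation}

\textbf{Passing to representatives.}
Let $d(\pi,\pi')=\Pr_{x\sim\D}(\pi(x)\ne\pi'(x))$, and let $h(\pi,\pi')$ be the number of disagreements on $S$. Then $\E e^{-h(\pi,\pi')}\le e^{-nd(\pi,\pi')/2}$. Therefore
\begin{equation}\label{eq:dev}
D_S:=\max_{\pi,\pi'}\Big(\frac n2d(\pi,\pi')-h(\pi,\pi')\Big)\ge0\qquad\text{satisfies}\qquad\E e^{D_S}\le N^2 .
\end{equation}
In particular, $\E d(u,\bar u)\le4\log N/n$. Let $\bar w_i^*$ be $w_i^*$ with $\bar P$ in place of $P$. The coefficients in the first expression for $w_i^*$ have total absolute value at most $3$, so
\begin{equation}\label{eq:rep}
\E\sum_i|\ell_i(\bar w_i^*-w_i^*)|\le3M\cdot\frac2K\cdot\frac{4\log N}n\le192\sqrt{n\log N}.
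\end{equation}

\textbf{Sampling error.}
At step $i$, the table $W_J$ estimates $\bar P(0)$, and $W_l$ estimates the analogue of $P_i^l-P_i^{l+1}$ for $\bar P$. An error $e$ that is fixed before step $i$ contributes at most $\|e\|/\sqrt K$ to $\E|\ell_i(e)|$, however the adversary chooses $b_i$. Thus the error of $W_J$ contributes at most $M/\sqrt{MK}\le\sqrt{8n}$ in total.

An estimate $W_l$ for a block $(L,L')$ is used for $2^l$ steps, with coefficient at most $2$. By Lemma~\ref{lem:diff}, its expected contribution given $L,L'$ is at most
\[
2\cdot2^l\sqrt{\frac{C_1J\Lambda^{3/2}\,(B(L,L')+1/M)}{A2^lK\sqrt n}}
\le\frac{B(L,L')+1/M}J+\frac{C_1J^2\Lambda^{3/2}2^l}{AK\sqrt n}.
\]
Summing over blocks and levels, and using the choice of $A$, we obtain
\[
\E\sum_i\ell_i(w_i-\bar w_i^*)\le\frac1J\sum_{l<J}\E B_l+O(\sqrt{n\log N}).
\]
The first term cancels the negative term in~\eqref{eq:ideal}. With~\eqref{eq:b0} and~\eqref{eq:rep}, this gives $\E\,\mathrm{reg}=O(\sqrt{n\log N})$. \qed

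\section{Proof of Lemma~\ref{lem:diff}}\label{app:diff}

Let $r=L'-L$, so that $0\le r(\pi)\le M$ for all $\pi$, and let $L^s=L+sr$. We use $h$ and $D_S$ from~\eqref{eq:dev}.

\textbf{The estimator.}
Draw $s\in[0,1]$ with density
\[
\varrho(s)=\frac1{c_M(1-s+M^{-2})},\qquad c_M=\log(1+M^2)=O(J).
\]
Draw the noise $(k,S,\xi)$ and find the leader $u$ for $L^s$. Let $\gap(\pi)\ge0$ be the amount by which $u$ beats $\pi$. If all policies agree with $u$ on $S$, set $X=0$. Otherwise let the \emph{challenger} $u'$ minimize $\gap(\pi)/h(u,\pi)$ over the policies with $h(u,\pi)>0$, and let $\bar u'$ be its representative. Set
\[
\vartheta=\xi(u)-\frac{k\,\gap(u')}{h(u,u')},\qquad
\zeta=\xi(u)\,\ind{\xi(u)>|\vartheta|},\qquad
X=\frac{\zeta\,(r(u')-r(u))}{2\varrho(s)\,h(u,u')}\,(\bar u-\bar u').
\]
Note that $\zeta\ge0$.

\textbf{The leader and challenger sample the Hessian.}
Fix $S$. The \emph{pattern} of a policy is its one-hot table on $S$, a vector $p\in\{0,1\}^{k\times K}$. We may assume that there are at least two patterns. For patterns $p,p'$ we have $\ip pp=k$ and $\ip p{p-p'}=h(p,p')$.

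If $p,p',p''$ are distinct, then
\begin{equation}\label{eq:sep}
\Big\|\frac{p-p'}{h(p,p')}-\frac{p-p''}{h(p,p'')}\Big\|_2\ge\frac1{2n}.
\end{equation}
Indeed, in a row where $p'$ and $p''$ differ, one of them takes an action that neither of the other two patterns takes. That coordinate of the vector has absolute value at least $1/k$.

Give each pattern a cost $F_p$, and let $\Psi(F)=\E_\xi\max_p(\xi(p)-F_p)$. The probability that $p$ leads is $\rho_p=-\partial\Psi/\partial F_p$. Fix $p$ and write $\xi=\xi^\perp+\xi(p)\,p/k$. Here $\xi(p)\sim\mathcal N(0,k)$ is independent of $\xi^\perp$; let $\varphi$ be its density. Then $p$ beats $p'$ by
\[
\frac{h(p,p')}k\big(\xi(p)-\vartheta_{p'}\big),\qquad\text{where}\qquad
\vartheta_{p'}=\frac{k\,\big(F_p-F_{p'}-\ip{\xi^\perp}{p-p'}\big)}{h(p,p')} .
\]
So $p$ leads when $\xi(p)>\vartheta^*:=\max_{p'\ne p}\vartheta_{p'}$. In that case the challenger's pattern is the maximizer, and $\vartheta=\vartheta^*$. The maximizer depends only on $\xi^\perp$, and it is almost surely unique by~\eqref{eq:sep}.

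By dominated convergence, $\rho_p=\E\int_{\vartheta^*}^\infty\varphi$ is continuously differentiable in $F$. For $p'\ne p$,
\[
\omega_{pp'}:=\frac{\partial\rho_p}{\partial F_{p'}}=\frac k{h(p,p')}\,\E\big[\varphi(\vartheta^*)\,\ind{\vartheta_{p'}=\vartheta^*}\big]\ge0 .
\]
Thus $\Psi$ is $C^2$, and $\omega_{pp'}=\omega_{p'p}$. Adding a constant to all costs does not change $\rho_p$, so $\partial\rho_p/\partial F_p=-\sum_{p'\ne p}\omega_{pp'}$. Finally, $\int_{|\vartheta^*|}^\infty y\varphi(y)\,dy=k\varphi(\vartheta^*)$. This gives the identity
\begin{equation}\label{eq:hess}
\E_\xi\big[\zeta\,\ind{\text{$p$ leads and $p'$ is the challenger}}\big]=h(p,p')\,\omega_{pp'} .
\end{equation}

\textbf{Mean.}
Now let $F_p(s)$ be the minimum of $L^s$ over the policies with pattern $p$, and let $\bar p$ be their representative. The function $F_p$ is concave and piecewise linear. For all but finitely many $s$, its derivative $\dot F_p$ equals $r(\pi)$ for every minimizer $\pi$. Both $u$ and $u'$ are such minimizers within their patterns. Summing over ordered pairs and using~\eqref{eq:hess},
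\[
\frac d{ds}\sum_p\rho_p\,\bar p=\frac12\sum_{p\ne p'}\omega_{pp'}(\dot F_{p'}-\dot F_p)(\bar p-\bar p')=\varrho(s)\,\E[X\mid S,s].
\]
Integrating over $s$ and averaging over $S$ gives $\E X=\bar P(L')-\bar P(L)$.

\textbf{Second moment.}
The function $\psi(s)=\Psi(F(s))$ is convex, with slopes in $[-M,0]$. Outside finitely many points,
\[
\psi''(s)=\frac12\sum_{p\ne p'}\omega_{pp'}(\dot F_{p'}-\dot F_p)^2=\frac12\,\E_\xi\Big[\frac{\zeta\,(r(u')-r(u))^2}{h(u,u')}\Big].
\]
At the exceptional points $\psi'$ can only jump upward. Also $\psi'(0+)\ge-\E_\xi r(u_0)$, where $u_0$ is the leader for $L$. Taylor's formula therefore gives $\E_S\int_0^1(1-s)\psi''(s)\,ds\le B(L,L')$. Since $\int_0^1\psi''\le M$, we have
\begin{equation}\label{eq:taylor}
\E_S\int_0^1\frac{\psi''(s)}{\varrho(s)}\,ds\le c_M\Big(B(L,L')+\frac1M\Big).
\end{equation}

Let $\mathcal E$ be the event that $D_S\le\Lambda$ and $\max_\pi\xi(\pi)\le2\sqrt{n\Lambda}$. It fails with probability at most $2N^2e^{-\Lambda}$. On $\mathcal E$ we have $\zeta\le2\sqrt{n\Lambda}$ and
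\[
\|\bar u-\bar u'\|^2=2d(\bar u,\bar u')\le\frac{4(h(u,u')+\Lambda)}n\le\frac{8\Lambda\,h(u,u')}n .
\]
Hence, by~\eqref{eq:taylor},
\[
\E\big[\|X\|^2\,\ind{\mathcal E}\big]
\le\frac{4\Lambda^{3/2}}{\sqrt n}\,\E\Big[\frac{\zeta\,(r(u')-r(u))^2}{\varrho(s)^2\,h(u,u')}\Big]
\le\frac{8c_M\Lambda^{3/2}}{\sqrt n}\Big(B(L,L')+\frac1M\Big).
\]
We always have $\|X\|\le2c_MM\zeta$, and $\E\zeta^4\le12Nn^2$. By the Cauchy--Schwarz inequality and the choice of $\Lambda$, the complement of $\mathcal E$ contributes $O(c_M^2M^{-3})$. This is absorbed by the term containing $1/M$.

\textbf{Finding the challenger.}
We use the discrete Newton method. One query finds a policy $u^{(0)}$ maximizing $h(u,\cdot)$, and tells us whether all policies agree on $S$. Write $h_i=h(u,u^{(i)})$. For $i\ge1$, let $\mu_i=\gap(u^{(i-1)})/h_{i-1}$. With one query, find $u^{(i)}$ attaining
\[
\chi_i=\max_\pi\big(\mu_i\,h(u,\pi)-\gap(\pi)\big)\ge0 .
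\]
Each query has at most $M+2nK\le2M$ nonzero entries. If $\chi_i=0$, then $u^{(i-1)}$ is a challenger and we stop. Otherwise $h_i\ge1$ and $\mu_i-\mu_{i+1}=\chi_i/h_i$.

The optimality of $u^{(i)}$ gives $\chi_i\ge\chi_{i+1}+\chi_ih_{i+1}/h_i$. By the AM--GM inequality, $\chi_{i+1}h_{i+1}\le\chi_ih_i/4$. Also $\chi_1\le\gap(u^{(0)})\le M+2\max_\pi|\xi(\pi)|$. So if the method does not stop at step $i\ge2$, then
\[
0<\mu_i-\mu_{i+1}\le4^{1-i}\cdot2n\big(M+2\max_\pi|\xi(\pi)|\big).
\]
Here $\mu_i$ and $\mu_{i+1}$ are the ratios $\gap/h$ of two distinct patterns, because $u^{(i-1)}$ and $u^{(i)}$ minimize $L^s$ within their patterns.

For a fixed triple of patterns, the difference of the two ratios is Gaussian with standard deviation at least $1/(2n)$, by~\eqref{eq:sep}. So the probability that it is at most $y$ in absolute value for some triple is at most $2nN^3y$. Also $\Pr(\max_\pi|\xi(\pi)|>2^i)\le2nN4^{-i}$. The method therefore passes step $i$ with probability at most $(NM)^{O(1)}2^{-i}$, and its expected number of steps is $O(\Lambda)$. Two more queries give $\bar u$ and $\bar u'$. \qed

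\end{document}
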